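# THE LOOK-AHEAD ESTIMATOR IN GENERAL NORMS: AN EXACT TEST FOR PASSING FROM INDEPENDENT TO MARKOV SAMPLING

Claude

*Autonomous unpublished manuscript*

We consider the look-ahead estimator of the stationary density of an ergodic Markov model, with the error measured in a norm given by countably many linear functionals. Let $H$ be a Foster–Lyapunov function and let $\varphi\ge1$ be nondecreasing. Suppose that the symmetrized error, weighted by $\varphi(H)$, obeys the central limit theorem under independent sampling from the stationary density. If $\sum_k k^{-1/2}/\varphi(k)<\infty$, then the estimator computed from one time series is asymptotically normal in the same norm. If the series diverges, this implication fails for the supremum norm and a bounded, geometrically ergodic kernel. For separable Hilbert spaces the exact test is $\sum_k\varphi(k)^{-2}<\infty$. A refinement for $V$-uniformly ergodic kernels contains the theorem of Stachurski and Martin (2008).

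KEYWORDS: Markov processes, simulation, drift conditions, central limit theorem in Banach spaces.

## 1. INTRODUCTION

A DENSITY COMPUTED BY SIMULATION needs an error bound, and the right measure of error depends on the application. Probabilities of events call for the $L_1$ norm, confidence bands for the supremum norm, and modes for norms that involve derivatives. This paper gives one limit theorem for the look-ahead estimator that can be used with all such norms.

To set up the problem, let $\mathbb X\subset\mathbb R^d$ be a Borel set, let $p$ be a density kernel on $\mathbb X$, and draw $X_{t+1}\sim p(X_t,y)\,dy$. Write $P$ for the associated Markov kernel and $p^t$ for the $t$-step density. Throughout, $p$ is *ergodic*: it has a stationary density $\psi_\infty$, and

$$\int|p^t(x,y)-\psi_\infty(y)|\,dy\to0\qquad(x\in\mathbb X).\tag{1}$$

Put $\pi(dx):=\psi_\infty(x)\,dx$. The look-ahead estimator of Henderson and Glynn (2001) is

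$$\psi_\infty^n(y):=\frac1n\sum_{t=1}^np(X_t,y).$$

Stachurski and Martin (2008, Theorem 2) proved a central limit theorem (CLT) for $\sqrt n(\psi^n_\infty-\psi_\infty)$ in $L_2(\pi)$. They assume that $p$ is $V$-uniformly ergodic (V-UE), meaning that for some $V:\mathbb X\to[1,\infty)$ with $\pi(V)<\infty$, some $K_0<\infty$ and some $\alpha<1$,

$$\sup_{|h|\le V}|P^th(x)-\pi(h)|\le K_0\alpha^tV(x)\qquad(x\in\mathbb X,\ t\ge1).\tag{2}$$

They also assume, for the norm of $L_2(\pi)$, that

$$\|p(x,\cdot)\|^2\le V(x)\qquad(x\in\mathbb X).\tag{3}$$

Braun, Li, and Stachurski (2012) enlarged the class of models, and Martin, Nishiyama, Stachurski, and Xie (2026) built a specification test on the limit law. Both use asymptotic normality in $L_2$. Azaïs, Henry, and Péchoux (2026) compare mean squared errors on discrete state spaces.

Other norms can be reached through the general theory of dependent sums. Regeneration reduces the problem to sums over independent cycles (Levental (1988), Chen (1999)), but a CLT for those sums must still be verified. The usual sufficient conditions rely on the geometry of the space (Chen (1999), Cuny (2017)) or on entropy bounds (Doukhan, Massart, and Rio (1995), Rio (1998)).

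We ask instead when a CLT for independent draws from $\psi_\infty$, however it was obtained, carries over to the time series. Call a set $C$ *small* if $\pi(C)>0$ and $P^{m_0}(x,\cdot)\ge\delta\nu$ for all $x\in C$, for some $m_0\ge1$, $\delta>0$ and probability $\nu$. A *Foster function* is a measurable $H:\mathbb X\to[1,\infty]$, finite $\pi$-almost everywhere, such that

$$PH+1\le H+b\mathbf 1_C\tag{4}$$

for a small set $C$ and a constant $b\ge1$. Every ergodic kernel has one (Meyn and Tweedie (1993, Theorem 13.0.1 and Lemma 11.3.6)).

As an example, take $X_{t+1}=\mu(X_t)+U_{t+1}$ on $\mathbb R^d$. Let $\mu$ be locally bounded, and let the shocks be independent and identically distributed (IID) with a continuous positive density. If, for some $a>0$,

$$|\mu(x)|+\mathbb E|U_1|\le|x|-a\quad\text{outside a ball},\tag{5}$$

then the model is ergodic and $H(x)=1+|x|/a$ is a Foster function. Only a constant pull toward the origin is required, not a contraction.

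Theorem 1 shows that the CLT carries over if the independent summands are weighted by $\varphi(H)$, where $\varphi\ge1$ is nondecreasing and $\sum_kk^{-1/2}/\varphi(k)<\infty$. It needs no separate mixing rate, entropy bound or geometric property of the norm. Theorem 2 shows that the series test cannot be weakened, even for bounded V-UE kernels. Theorem 3 gives the corresponding exact test for Hilbert norms, which is strictly weaker.

Several ideas are borrowed. State-dependent weights appear in the variance bounds of Viennet (1997) and in the entropy theorem of Rio (1998). The dyadic slicing in Lemma 2 comes from the $L_{2,1}$ multiplier inequality for independent sums (see van der Vaart and Wellner (1996, Section 2.9)). Our test resembles the $L_{2,1}$ condition, whose necessity was proved by Ledoux and Talagrand (1986). Chains with long excursions were used for scalar counterexamples by Häggström (2005).

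## 2. GLOBAL CONVERGENCE, GENERAL NORMS

We begin with the class of norms. Let $\mathcal E$ be a vector space of functions on $\mathbb X$, or of their equivalence classes, that contains $\psi_\infty$ and every $p(x,\cdot)$. A norm on $\mathcal E$ is *admissible* if $\|h\|=\sup_{\ell\in D}|\ell(h)|$ for a countable set $D$ of linear functionals, and each function

$$f_\ell(x):=\ell\big(p(x,\cdot)-\psi_\infty\big)$$

is measurable and $\pi$-integrable with mean zero.

Every separable Banach space in which $x\mapsto p(x,\cdot)$ has Bochner mean $\psi_\infty$ qualifies. So does the supremum norm, when the stationarity equation holds pointwise and a countable set of points determines the supremum. Convergence in distribution is understood in $\ell^\infty(D)$, as in van der Vaart and Wellner (1996), and limits are required to be tight. For a separable Banach space this is ordinary weak convergence in $\mathcal E$.

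Let $(Z_i)$ be IID with density $\psi_\infty$, and let $(\varepsilon_i)$ be independent fair signs, independent of $(Z_i)$. For a measurable weight $w\ge1$, put

$$W_n^w:=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\,w(Z_i)\big(p(Z_i,\cdot)-\psi_\infty\big).$$

We say that *condition* $I(w)$ holds if $W_n^w$ converges in distribution. For $w=1$, this is the symmetrized CLT for a look-ahead estimator built from independent draws. The signs and weights serve only the analysis, and the estimator $\psi_\infty^n$ is unchanged.

From now on, $\varphi:[1,\infty)\to[1,\infty)$ is nondecreasing. To see which weights $\varphi(H)$ should work, consider a state with $H\approx2^j$. The process may need about $2^j$ steps to forget it. At worst one summand is repeated $2^j$ times, which inflates the error by $2^{j/2}$. Adding over $j$ suggests the condition $\sum_j2^{j/2}/\varphi(2^j)<\infty$, or equivalently

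$$\sum_{k\ge1}\frac1{\sqrt k\,\varphi(k)}<\infty.\tag{6}$$

**THEOREM 1:** *Let $p$ be ergodic and let $\varphi$ satisfy (6). Choose $w$ in either of the following ways.*

*(a) Take $w=\varphi(H)$, where $H$ is a Foster function. Set $w=1$ on the null set $\{H=\infty\}$.*

*(b) If $p$ is V-UE, take $w=\min\{\varphi(1+\log V),\,w_V\}$. Here $w_V\ge1$ is constructed in the Appendix from $p$ and $V$ alone, and satisfies $\pi(w_V^2V)<\infty$.*

*For every admissible norm for which $I(w)$ holds, and every distribution of $X_1$, the error $\sqrt n(\psi^n_\infty-\psi_\infty)$ converges in distribution to a centered Gaussian $W$ with covariance*

$$\Gamma(\ell,\ell')=\pi(f_\ell f_{\ell'})+\lim_{n\to\infty}\sum_{t=1}^{n-1}\Big(1-\frac tn\Big)\big[\pi(f_\ell P^tf_{\ell'})+\pi(f_{\ell'}P^tf_\ell)\big].\tag{7}$$

*Moreover, there is a constant $K$, the same for all admissible norms, such that when $X_1\sim\psi_\infty$,*

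$$\sup_n\mathbb E\big\|\sqrt n(\psi_\infty^n-\psi_\infty)\big\|\le K\sup_n\mathbb E\|W_n^w\|.\tag{8}$$

Case (b) contains the theorem of Stachurski and Martin. Under (3), the summands of $W_n^w$ have a square integrable norm, because $\pi(w_V^2V)<\infty$. Hence $I(w)$ holds in $L_2(\pi)$, and (7) is the Cesàro sum of their covariance series.

For the model (5), one can use $w(x)=(1+|x|/a)^\gamma$ with any $\gamma>1/2$. For a V-UE kernel, the weight $(1+\log V)^\gamma$ is enough. Slower mixing thus shows up as a larger weight, which makes $I(w)$ more demanding.

Any criterion for the IID CLT now gives an asymptotic law for the norm of the error. We record two.

**COROLLARY 1:** *With $p$ and $w$ as in Theorem 1 and an admissible norm, $\sqrt n\|\psi_\infty^n-\psi_\infty\|$ converges in distribution to $\|W\|$ in each of the following cases.*

*(i) $\int_0^\infty\sqrt{\log N(\eta)}\,d\eta<\infty$, where $N(\eta)$ is the least number of brackets of size $\eta$ in $L_2(w^2\pi)$ that cover $\{f_\ell:\ell\in D\}$.*

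*(ii) The norm is that of $L_q(dy)$ with $2<q<\infty$, and*

$$\int\Big(\int w(x)^2\big(p(x,y)-\psi_\infty(y)\big)^2\pi(dx)\Big)^{q/2}dy<\infty,$$

$$\lim_{z\to\infty}z^2\,\pi\{x:w(x)\|p(x,\cdot)-\psi_\infty\|>z\}=0.$$

Indeed, these are the conditions of Ossiander (1987) and of Pisier and Zinn (1978), respectively, for the CLT for the IID summands of $W_n^w$. Theorem 1 and the continuous mapping theorem then apply. In case (ii), $\|p(x,\cdot)\|$ need not be square integrable, so (3) may fail for every $\pi$-integrable $V$.

The next result shows that (6) is exact.

**THEOREM 2:** *Suppose that $\varphi$ violates (6). Then there is a density kernel $p\le1$ on a countable union of intervals of $\mathbb R$, with a Foster function $H$, such that:*

*(i) $p$ is V-UE with $V=2^H$;*

*(ii) the supremum norm is admissible and $I(\varphi(H))$ holds for it;*

*(iii) from any initial state, $\sqrt n\sup_y|\psi^n_\infty(y)-\psi_\infty(y)|\to\infty$ in probability along a subsequence.*

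Taking $\varphi=1$ shows that (2) and (3) do not give $\sqrt n$-consistency in the supremum norm, even when the CLT holds for independent draws. The test is exact over the class of kernels. We do not claim that $I(w)$ is necessary for an individual kernel.

## 3. GLOBAL CONVERGENCE, HILBERT NORMS

When $\mathcal E$ is a separable Hilbert space, $I(\varphi(H))$ reduces to the moment condition

$$\int\varphi(H(x))^2\,\|p(x,\cdot)-\psi_\infty\|^2\,\pi(dx)<\infty.\tag{9}$$

The levels of $H$ can now be combined by the Cauchy–Schwarz inequality, and the test changes.

**THEOREM 3:** *Let $p$ be ergodic with Foster function $H$, and let $\mathcal E$ be a separable Hilbert space with admissible norm. If $\sum_k\varphi(k)^{-2}<\infty$ and (9) holds, then for every distribution of $X_1$, $\sqrt n(\psi^n_\infty-\psi_\infty)$ converges to a centered Gaussian with covariance (7).*

*If $\sum_k\varphi(k)^{-2}=\infty$, there is a kernel with Foster function $H$, V-UE with $V=2^H$, for which (9) holds in $L_2(dy)$ and yet $\sqrt n\|\psi^n_\infty-\psi_\infty\|\to\infty$ in probability.*

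For instance, $\varphi(u)=\sqrt u\,(1+\log u)^\gamma$ works for all ergodic kernels and Hilbert norms exactly when $\gamma>1/2$. It works for all ergodic kernels and all admissible norms exactly when $\gamma>1$.

## APPENDIX

The letter $c$ denotes finite constants that may change from line to line. They depend only on $p$, $H$, $V$ and $\varphi$. A *family* $g$ is a countable collection of measurable real functions whose pointwise supremum of absolute values, written $\|g(x)\|$, is finite. Put $f:=(f_\ell)_{\ell\in D}$ and $S_n(g):=\sum_{t\le n}g(X_t)$.

### A.1. Cycles

A *splitting* consists of an integer $m\ge1$, a probability $\nu$, and a function $0\le s\le1$ with $\pi(s)>0$, such that

$$Q(x,\cdot):=P^m(x,\cdot)-s(x)\nu\ge0.$$

Put $G:=\sum_{k\ge0}Q^k$. We use the standard construction of Nummelin (1984) for a chain $(Y_k)_{k\ge1}$ with kernel $P^m$. After a visit to $x$, with probability $s(x)$ the current cycle ends and the next state is drawn from $\nu$. Otherwise the next state is drawn from $Q(x,\cdot)/(1-s(x))$.

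The length $\tau$ of the first cycle is almost surely finite, and $\mathbb E_x[u(Y_{k+1});\tau>k]=Q^ku(x)$. The later cycles are IID. Their law $\mathcal L$ is that of $(Y_1,\dots,Y_\tau)$ when $Y_1\sim\nu$. Iterating $\pi=\pi Q+\pi(s)\nu$ gives

$$\nu G=\kappa\pi,\qquad\kappa:=\mathbb E_\nu\tau=1/\pi(s).\tag{10}$$

Write $Tg:=\sum_{k\le\tau}g(Y_k)$ for the sum over a cycle. By (10), $\mathbb E_\nu Tu=\kappa\pi(u)$.

**LEMMA 1:** *(a) If $H$ is a Foster function, some splitting has $G1\le cH$.*

*(b) If $p$ is V-UE, some splitting has $\nu(V)<\infty$, $Q^kV\le c\lambda^kV$ with $\lambda<1$, and $G1\le c(1+\log V)$.*

PROOF: (a) Let $m_0,\delta,\nu$ belong to the small set $C$ in (4). By (1), $\nu P^k(C)\ge\pi(C)/2$ for all $k\ge k_0$, say. Put $L:=k_0+2m_0$ and $\delta':=\delta^2\pi(C)/2$. Then $P^r(x,\cdot)\ge\delta'\nu$ for all $x\in C$ and $r\ge L$.

Take an integer $m\ge bL+1$ and let $s:=\delta'\max_{0\le i\le m-L}P^i\mathbf 1_C$. This is a splitting. By (4),

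$$P^mH+m\le H+b\sum_{i<m}P^i\mathbf 1_C\le H+bL+(bm/\delta')s.$$

Thus $QH+1\le H+(bm/\delta')s$. Since $s=1-Q1$, we have $Gs\le1$, and iteration yields $G1\le H+bm/\delta'\le cH$.

(b) Put $b:=\pi(V)$ and $C:=\{V\le4b\}$. A small set $C_0$ exists (Meyn and Tweedie (1993, Theorem 5.2.2)). By (2), $P^k(x,C_0)\to\pi(C_0)$ uniformly on $C$. For large $m$ we therefore have a splitting with $s=\delta\mathbf 1_C$, and also $P^mV\le V/4+b$.

Put $B:=2b/\delta$ and $\tilde V:=V+B$. On $C$,

$$Q\tilde V\le V/4+b+B(1-\delta)\le(1-\delta/2)\tilde V.$$

Off $C$,

$$Q\tilde V\le V/2+B\le\Big(1-\frac1{2(1+B)}\Big)\tilde V.$$

Hence $Q^kV\le c\lambda^kV$, and $G1\le\sum_k\min\{1,c\lambda^kV\}\le c(1+\log V)$. Finally, $\nu\le\kappa\pi$ by (10). *Q.E.D.*

Fix the splitting appropriate to case (a) or (b) of Theorem 1. In case (b), write $H:=1+\log V$. In both cases $G1\le cH$.

### A.2. Comparing Cycles With Single Draws

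Let $\Pi$ be a Poisson process with finite intensity measure $\mu$, whose points carry independent fair signs. For a family $g$ and a function $F\ge0$, define

$$R_\mu(g):=\mathbb E\Big\|\sum_{x\in\Pi}\varepsilon_xg(x)\Big\|,\qquad M_\mu(F):=\mathbb E\max_{x\in\Pi}F(x),$$

with $\max\emptyset=0$. By superposition and Jensen's inequality, both are nondecreasing in $\mu$, and $M_\mu(\|g\|)\le R_\mu(g)$. Both are subadditive in their argument. The contraction principle gives $R_\mu(ug)\le R_\mu(g)$ for real functions with $|u|\le1$.

If $\mu$ is a probability, let $e_n(g)$ be the expectation that defines $R$, with $\Pi$ replaced by $n$ IID points of law $\mu$. This sequence is nondecreasing and subadditive, so $e_k\le\lceil k/n\rceil e_n$. A Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. Therefore

$$\tfrac12e_n(g)\le R_{n\mu}(g)\le2e_n(g),\qquad R_{t\mu}(g)\le t\,e_1(g).\tag{11}$$

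The key step replaces a whole cycle by one randomly selected state.

**LEMMA 2:** *Let $A\subset\mathbb X$ and $v:\mathbb X\to(0,\infty)$ be measurable. To each $k\le\tau$ with $Y_k\in A$, attach a finite number $a_k\ge v(Y_k)$ that is a measurable function of the cycle. Suppose that, with sums taken over these $k$,*

$$\sum_k\frac1{a_k}\le1,\qquad\mathbb E_\nu\sum_k\frac{a_k^2}{v(Y_k)^3}\,u(Y_k)\le\beta\,\pi(u)\quad\text{for all }u\ge0.$$

*Then for every family $g$ and $t>0$, both $R_{t\mathcal L}(T(g\mathbf 1_A))$ and $M_{t\mathcal L}(T(\|g\|\mathbf 1_A))$ are at most*

$$\sum_{i\ge0}2^{i+1}R_{t\beta8^{-i}\pi}(vg\mathbf 1_A).$$

PROOF: Independently in each cycle of the Poisson process, select at most one index $J$, choosing $k$ with probability $1/a_k$. Replace $T(g\mathbf 1_A)$ by $a_Jg(Y_J)$, or by zero if nothing is selected. Given the cycle, the replacement has mean $T(g\mathbf 1_A)$. By Jensen's inequality, the expected norm of the signed sum does not decrease.

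Assign a selection to class $i$ if $2^i\le a_J/v(Y_J)<2^{i+1}$. The selected states of class $i$ form a Poisson process on $A$. The integral of $u\ge0$ against its intensity is at most

$$t\,\mathbb E_\nu\sum_k\frac{u(Y_k)}{a_k}\,8^{-i}\Big(\frac{a_k}{v(Y_k)}\Big)^3\le t\beta8^{-i}\pi(u).$$

By contraction and monotonicity, class $i$ contributes at most $2^{i+1}R_{t\beta8^{-i}\pi}(vg\mathbf 1_A)$. Summing over $i$ proves the bound for $R$.

For $M$, repeat the argument with $a_J\|g(Y_J)\|$, using convexity of the maximum. Then apply $M_\mu(\|vg\mathbf 1_A\|)\le R_\mu(vg\mathbf 1_A)$. *Q.E.D.*

We now construct $w_V$ for case (b). Let $\Sigma:=T(V^{1/3})$. Minkowski's inequality and Lemma 1(b) give

$$(\mathbb E_\nu\Sigma^3)^{1/3}\le\sum_{k\ge0}(\nu Q^kV)^{1/3}<\infty.$$

Put $b_k:=\Sigma/V(Y_k)^{1/3}\ge1$, so that $\sum_{k\le\tau}1/b_k=1$. Consider the measure

$$u\mapsto\mathbb E_\nu\sum_{k\le\tau}b_k^2\,u(Y_k).$$

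By (10), it is absolutely continuous with respect to $\pi$ and dominates $\kappa\pi$. It integrates $V$ to $\mathbb E_\nu\Sigma^3$. Write its density as $\kappa w_V^3$, with $1\le w_V<\infty$. Then $\pi(w_V^2V)\le\pi(w_V^3V)<\infty$.

**LEMMA 3:** *For $w$ as in Theorem 1, there are countably many positive numbers $\alpha_l,\beta_l$ with $\sum_l\alpha_l\sqrt{\beta_l}<\infty$ such that, for every family $g$ and $t>0$,*

$$\max\{R_{t\mathcal L}(Tg),\,M_{t\mathcal L}(T\|g\|)\}\le\sum_l\alpha_lR_{t\beta_l\pi}(wg).$$

PROOF: First let $w=\varphi(H)$. Put $A_j:=\{2^j\le H<2^{j+1}\}$ for $j\ge0$. By (10), almost every cycle stays in the union of these sets.

Fix $j$, and let $\rho_k$ count the visits to $A_j$ at times $k,\dots,\tau$. On $A_j$ we have $G\mathbf 1_{A_j}\le c_12^j$ for a constant $c_1$. Bound $\rho_1^r$ by $r!$ times the sum over ordered visit times $k_1\le\dots\le k_r$, and apply the Markov property successively. This is Khas'minskii's argument, and it gives

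$$\mathbb E_x\rho_1^r\le r!\,(c_12^j)^r\qquad(x\in A_j,\ r\in\mathbb N).\tag{12}$$

For $Y_k\in A_j$, set

$$a_k:=2^{-j}(\rho_k+2^j)^2\ge2^j.\tag{13}$$

At these times $\rho_k$ takes distinct positive integer values. Hence

$$\sum_k1/a_k\le\sum_{r\ge1}2^j(r+2^j)^{-2}\le1.$$

The Markov property at time $k$, together with (10) and (12), gives

$$\mathbb E_\nu\sum_ka_k^2\,2^{-3j}u(Y_k)=\kappa2^{-5j}\int_{A_j}u(x)\,\mathbb E_x(\rho_1+2^j)^4\,\pi(dx)\le c2^{-j}\pi(u).$$

So Lemma 2 applies with $A=A_j$, $v=2^j$ and $\beta=c2^{-j}$. On $A_j$ we have $v\le2^jw/\varphi(2^j)$. Contraction and summation over $j$ give the claimed inequality with

$$\alpha_{ij}=\frac{2^{i+j+1}}{\varphi(2^j)},\qquad\beta_{ij}=c\,2^{-j}8^{-i}.$$

Here $\sum_{i,j}\alpha_{ij}\sqrt{\beta_{ij}}\le c\sum_j2^{j/2}/\varphi(2^j)$, which is finite by (6) and Cauchy condensation.

In case (b), let $A:=\{w_V<\varphi(H)\}$. Treat $g\mathbf 1_{A^c}$ by the result just proved. For $g\mathbf 1_A$, use Lemma 2 with $v=w_V$ and $a_k=\max\{b_k,w_V(Y_k)\}$. Since $a_k^2\le b_k^2+w_V(Y_k)^2$, its hypotheses hold with $\beta=2\kappa$. Add the two bounds, and remove the indicators by contraction. *Q.E.D.*

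### A.3. From Cycles to the Time Series

In this subsection $X_1\sim\pi$. Sorting times by their residue modulo $m$ splits $S_n(g)$ into $m$ sums. Each is distributed as $\sum_{k\le n'}g(Y_k)$ for some $n'\le n$, with $Y_1\sim\pi$.

Let $\omega_1,\omega_2,\dots$ be the cycles after the first, and put $\xi:=T\|g\|$. Then

$$\Big\|\sum_{k\le n'}g(Y_k)\Big\|\le B_n+\max_{r\le n}\Big\|\sum_{i\le r}Tg(\omega_i)\Big\|+\max_{i\le n}\xi(\omega_i),\tag{14}$$

where $B_n:=\sum_{k\le\tau\wedge n}\|g(Y_k)\|$. By (10) and the Markov property, for $r=1,2$,

$$\mathbb E_\pi B_n^r=\frac1\kappa\,\mathbb E_\nu\sum_{k\le\tau}\Big(\sum_{t=k}^{\tau\wedge(k+n-1)}\|g(Y_t)\|\Big)^r\le\frac1\kappa\,\mathbb E_\nu[(\tau\wedge n)\xi^r].\tag{15}$$

The inequality holds because each inner sum is at most $\xi$, and each time $t$ occurs in at most $\tau\wedge n$ of them.

**LEMMA 4:** *Let $g$ be a family of functions with $\pi$-mean zero. With $e_n$ computed under $\pi$, put*

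$$\bar e:=\sup_n\frac{e_n(wg)}{\sqrt n},\qquad e_\infty:=\limsup_n\frac{e_n(wg)}{\sqrt n}.$$

*If $\bar e<\infty$, then*

$$\sup_n\frac{\mathbb E\|S_n(g)\|}{\sqrt n}\le c\,\bar e,\qquad\limsup_n\frac{\mathbb E\|S_n(g)\|}{\sqrt n}\le c\,e_\infty.$$

PROOF: By (11), $t^{-1/2}R_{t\pi}(wg)\le3\bar e$ for all $t>0$, and its upper limit as $t\to\infty$ is at most $2e_\infty$. By Lemma 3 and dominated convergence in the sum over $l$, both

$$t^{-1/2}R_{t\mathcal L}(Tg)\quad\text{and}\quad t^{-1/2}M_{t\mathcal L}(\xi)$$

are bounded by $c\bar e$ and have upper limit at most $ce_\infty$.

The coordinates of $Tg$ have mean zero. Symmetrization, Lévy's inequality and (11) therefore bound the expectation of the middle term on the right of (14) by $8R_{n\mathcal L}(Tg)$. The last term has expectation at most $2M_{n\mathcal L}(\xi)$.

It remains to bound $B_n$. If $\mathbb P_\nu(\xi>z)>0$, take $t=1/\mathbb P_\nu(\xi>z)$. Then $M_{t\mathcal L}(\xi)\ge z/2$, and so $\mathbb P_\nu(\xi>z)\le(c\bar e/z)^2$. Integrating over $z$ gives $\mathbb E_\nu[\xi;E]\le c\bar e\,\mathbb P_\nu(E)^{1/2}$ for every event $E$. By (15),

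$$\mathbb E_\pi B_n\le c\,\bar e\sum_{k\le n}\mathbb P_\nu(\tau\ge k)^{1/2}.$$

Since $\sum_k\mathbb P_\nu(\tau\ge k)=\kappa$, the Cauchy–Schwarz inequality bounds the sum on the right by $\sqrt{\kappa n}$. Applied to the tail of the sum, it also shows that the sum is $o(\sqrt n)$. *Q.E.D.*

For marginals we use the following result of Chen (1999, Theorem II.3.1). For a stationary ergodic chain and a real $g\in L_2(\pi)$ with mean zero, if $S_n(g)/\sqrt n$ is bounded in probability, then it converges to a possibly degenerate centered normal law. Brown, Rosenthal, and Zhou (2026, Theorem 2.1) extend this to $L_1(\pi)$.

**LEMMA 5:** *If $g$ is real, $\pi(g)=0$ and $\mathbb E_\nu(T|g|)^2<\infty$, then $S_n(g)/\sqrt n$ converges to $N(0,\sigma^2)$, where $\sigma^2=\lim_n\mathbb ES_n(g)^2/n$.*

PROOF: Since $T(g^2)\le\xi^2$, we have $g\in L_2(\pi)$. By (15) and dominated convergence, $\mathbb E B_n^2=o(n)$. Also $\mathbb E\max_{i\le n}\xi(\omega_i)^2=o(n)$, because $\xi^2$ is integrable.

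The square of the middle term on the right of (14), divided by $n$, is uniformly integrable. To see this, split $Tg$ into a bounded centered part and a centered part of small variance. Apply Doob's inequality in $L_4$ to the first and in $L_2$ to the second.

Hence $S_n(g)^2/n$ is uniformly integrable. Chen's theorem gives the normal limit, and uniform integrability identifies its variance. *Q.E.D.*

### A.4. Proof of Theorem 1

Inequality (8) is Lemma 4 with $g=f$. For the limit law, given a finite partition of $D$, let $\Delta$ be the family of differences $f_\ell-f_{\ell'}$ with $\ell,\ell'$ in the same cell. We use two results from van der Vaart and Wellner (1996).

First, by their Theorems 1.5.4 and 1.5.6, $S_n(f)/\sqrt n$ converges to a tight limit if its finite dimensional distributions converge and, for each $\eta>0$, some partition satisfies

$$\limsup_n\mathbb P\{\|S_n(\Delta)\|>\eta\sqrt n\}<\eta.\tag{16}$$

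Second, by their Lemma 2.3.11, an IID CLT entails the corresponding bounds in mean. Thus $I(w)$ implies that $\sup_ne_n(wf)/\sqrt n<\infty$, and that a suitable partition makes $\limsup_ne_n(w\Delta)/\sqrt n$ as small as desired.

Suppose that $X_1\sim\pi$. Lemma 4 with $g=\Delta$ and Markov's inequality give (16).

Now let $g$ be a finite linear combination of the $f_\ell$. Real IID variables whose sums are $O_P(\sqrt n)$ have finite variance, so $I(w)$ gives $wg\in L_2(\pi)$. Lemma 3 applied to $|g|$ then gives $R_{n\mathcal L}(T|g|)=O(\sqrt n)$. By (11) and the same fact about IID sums, $\mathbb E_\nu(T|g|)^2<\infty$. Lemma 5 and the Cramér–Wold device yield centered Gaussian finite dimensional limits. Polarization gives (7).

Finally, let $X_1$ be arbitrary. By (1), the law of $(X_t)_{t>k}$ tends in total variation to the stationary path law as $k\to\infty$. For fixed $k$, deleting the first $k$ summands changes $S_n(f)/\sqrt n$ by a term whose norm tends to zero. So both (16) and the finite dimensional limits persist. *Q.E.D.*

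### A.5. Proof of Theorem 2

*The kernel.* Since (6) fails, $\varphi(L)\le L$ for infinitely many integers $L$. Choose such integers $L_1<L_2<\cdots$ with

$$\sum_{k\le L_i}\frac1{\sqrt k\,\varphi(k)}\ge4^i.$$

Put $N_i:=4^{L_i}$. Let $\mathcal A_i$ be the collection of $N_i$-element subsets of the label set $\{1,\dots,N_i^4\}$. Define

$$h_i:=\frac1{2L_i|\mathcal A_i|},\qquad r_{ik}:=\frac{2^{-i}}{\sqrt k\,\varphi(k)}.$$

Consider a countable chain with three kinds of state: a base state $o$; states $(i,u,k)$ with $1\le u\le N_i^4$ and $1\le k\le L_i$; and states $[i,A]$ with $A\in\mathcal A_i$. It moves as follows.

- From $o$, it goes to each $(i,u,L_i)$ with probability $N_i^{-5}$, and otherwise stays at $o$. The probability of leaving is $\sum_i1/N_i\le1/3$.
- From $(i,u,k)$, it goes to each $[i,A]$ with $u\in A$ with probability $h_ir_{ik}$. These probabilities total at most $1/(2L_i)$. Otherwise it goes to $(i,u,k-1)$, or to $o$ if $k=1$.
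- From $[i,A]$, it goes to $o$.

Represent the states by disjoint intervals, of length $h_i$ for $[i,A]$ and length one for all others. Let $p(x,y)$ be the transition probability divided by the length of the interval containing $y$. Then $p\le1$. On bounded functions that are constant on each interval, the supremum norm is a supremum of countably many evaluations.

Let $H=k$ on $(i,u,k)$ and $H=1$ elsewhere, and put $V=2^H$. From $C:=\{H=1\}$ the chain moves to $o$ with probability at least $1/2$. Off $C$, each step lowers $H$ by at least one. On $C$, $PH\le PV\le3$. Hence the chain is irreducible and aperiodic, $C$ is small, (4) holds, and $PV\le V/2+3\mathbf 1_C$. This drift inequality gives (i) by Meyn and Tweedie (1993, Theorem 16.0.1).

The stationarity equations show that each state $(i,u,k)$ has mass at most $N_i^{-5}$.

*Independent draws.* Put $w=\varphi(H)$. Then

$$\pi(w^2)\le\varphi(1)^2+\sum_iL_i^3/N_i<\infty.$$

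Write

$$w(x)\big(p(x,\cdot)-\psi_\infty\big)=-w(x)\psi_\infty+g_0(x)+\sum_{i\ge1}g_i(x).$$

Here $g_0(x)$ is the restriction of $w(x)p(x,\cdot)$ to the unit intervals, and $g_i(x)$ is its restriction to the intervals $[i,A]$, $A\in\mathcal A_i$.

The values of $g_0(x)$ form a vector of $\ell_2$ norm at most $w(x)$. For $i\ge1$, each $g_i$ is bounded and finite dimensional. So every finite truncation of this decomposition, multiplied by a random sign, satisfies the CLT in a Hilbert space that maps continuously into the supremum norm. By (11) and approximation, (ii) follows once we show that

$$R_{t\pi}(g_i)\le12\cdot2^{-i}\sqrt t\qquad(i\ge1,\ t>0).\tag{17}$$

Fix $i$ and write $N=N_i$. At the state $(i,u,k)$, the $A$-coordinate of $g_i$ is $2^{-i}k^{-1/2}\mathbf 1\{u\in A\}$. By contraction and monotonicity, the states with $2^j\le k<2^{j+1}$ contribute at most

$$2^{-i-j/2}\,\mathbb E\max_{A\in\mathcal A_i}\Big|\sum_{u\in A}\zeta_u\Big|.$$

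The $\zeta_u$ are independent, and each is a sum of a Poisson number of fair signs. The Poisson mean is $z/N^4$, where $z:=t2^j/N$.

We have $\sum_u\mathbb E|\zeta_u|\le z$ and $\sum_u\mathbb E\zeta_u^4=z+3z^2/N^4$. By Hölder's inequality, the expected maximum is at most

$$\min\big\{z,\ N^{3/4}(z+3z^2/N^4)^{1/4}\big\}\le\sqrt{zN}\,\Big[\min\{(z/N)^{1/2},(z/N)^{-1/4}\}+2N^{-3/4}\Big].$$

Now $2^{-j/2}\sqrt{zN}=\sqrt t$. Since $z$ doubles with $j$, the minima in the bracket sum over $j$ to at most

$$(1-2^{-1/2})^{-1}+(1-2^{-1/4})^{-1}<10.$$

There are at most $L_i$ values of $j$, and $2L_iN^{-3/4}\le2$. This proves (17).

*The time series.* The chain reaches $o$ in finite time. Its excursions from $o$ are IID with finite mean length $\bar\tau$. Call an excursion *complete of type $i$* if it visits $(i,u,k)$ for some label $u$ and all $k\le L_i$. This has probability at least $1/(2N_i)$.

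Put $n_i:=\lceil8\bar\tau\rceil N_i^2$. By the law of large numbers, the first $4N_i^2$ excursions end before time $n_i$ with probability tending to one. By Chebyshev's inequality, with probability tending to one, at least $N_i$ of them are complete of type $i$.

On these events, choose $A\in\mathcal A_i$ containing the labels of $N_i$ such excursions. For $y$ in the interval $[i,A]$,

$$\psi_\infty^{n_i}(y)\ge\frac{N_i}{n_i}\sum_{k\le L_i}r_{ik}\ge\frac{2^iN_i}{n_i},\qquad\psi_\infty(y)\le L_iN_i^{-4}.$$

Therefore

$$\sqrt{n_i}\,\|\psi_\infty^{n_i}-\psi_\infty\|\ge2^i\lceil8\bar\tau\rceil^{-1/2}-o(1),$$

which proves (iii). *Q.E.D.*

### A.6. Proof of Theorem 3

*Sufficiency.* Use the splitting of Lemma 1(a) and the numbers $a_k$ in (13). For $u\ge0$, the Cauchy–Schwarz inequality, (10) and (12) give

$$\mathbb E_\nu\big(T(u\mathbf 1_{A_j})\big)^2\le\mathbb E_\nu\sum_{k\le\tau:\,Y_k\in A_j}a_ku(Y_k)^2\le c2^j\pi(u^2\mathbf 1_{A_j}).$$

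Sum the square roots over $j$ and apply the Cauchy–Schwarz inequality again:

$$\mathbb E_\nu(Tu)^2\le c\Big(\sum_j\frac{2^j}{\varphi(2^j)^2}\Big)\pi\big(\varphi(H)^2u^2\big).$$

The series converges by Cauchy condensation. Regard $f(x)=p(x,\cdot)-\psi_\infty$ as an element of $\mathcal E$. By (9), $T\|f\|$ is square integrable. For the stationary chain, Lemma 5 then gives the CLT for every finite dimensional projection of $f$, with the stated covariance.

Let $f^{(r)}$ be the component of $f$ orthogonal to the first $r$ vectors of an orthonormal basis. By (14), (15) and Doob's inequality,

$$\sup_n\frac1n\mathbb E\|S_n(f^{(r)})\|^2\le c\,\mathbb E_\nu\big(T\|f^{(r)}\|\big)^2.$$

The right side tends to zero as $r\to\infty$ by dominated convergence. This proves the CLT in $\mathcal E$. Other initial distributions are handled as in Section A.4.

*Necessity.* Suppose that $\sum_k\varphi(k)^{-2}=\infty$. Choose $L_1<L_2<\cdots$ with $\varphi(L_i)\le L_i$ and

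$$\Lambda_i:=\sum_{k\le L_i}\varphi(k)^{-2}\ge16^i.$$

Put $N_i:=4^{L_i}$. Modify the chain of Section A.5 so that type $i$ has a single ladder of states $(i,k)$, entered from $o$ with probability $1/N_i$, and a single exit state $[i]$. Put

$$r_{ik}:=2^{-i}(N_i/\Lambda_i)^{1/2}\varphi(k)^{-2}.$$

From $(i,k)$, the chain goes to $[i]$ with probability $\sqrt{h_i}\,r_{ik}$. The length $h_i$ of the interval $[i]$ is chosen so small that these probabilities are at most $1/(2L_i)$. As before, $H$ is a Foster function, the kernel is V-UE with $V=2^H$, and $w=\varphi(H)$ is in $L_2(\pi)$.

In $L_2(dy)$, we have $\|p(x,\cdot)\|^2\le1+r_{ik}^2$ on $(i,k)$, and $\|p(x,\cdot)\|\le1$ elsewhere. Hence

$$\int w(x)^2\|p(x,\cdot)\|^2\,\pi(dx)\le\pi(w^2)+\sum_i4^{-i}<\infty.$$

Jensen's inequality gives $\psi_\infty\in L_2(dy)$, and (9) follows.

Let $g_i(x)$ be the inner product of $p(x,\cdot)$ with the unit vector $h_i^{-1/2}\mathbf 1_{[i]}$. It equals $r_{ik}$ on $(i,k)$ and vanishes elsewhere. Put

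$$\theta_i:=\sum_{k\le L_i}r_{ik}=2^{-i}(N_i\Lambda_i)^{1/2},$$

so that $\pi(g_i)\le\theta_i/N_i$. Over a complete excursion of type $i$, the sum of $g_i-\pi(g_i)$ is at least

$$\theta_i\big(1-(L_i+1)/N_i\big)\ge\theta_i/2.$$

The function $g_i$ is bounded, and excursion lengths have all moments. By the regenerative CLT, $S_n(g_i-\pi(g_i))/\sqrt n$ is asymptotically centered normal. Its limiting variance is the second moment of the excursion sum divided by $\bar\tau$, and is therefore at least

$$\frac{\theta_i^2}{8N_i\bar\tau}\ge\frac{4^i}{8\bar\tau}.$$

For every $i$, we have $\sqrt n\|\psi_\infty^n-\psi_\infty\|\ge|S_n(g_i-\pi(g_i))|/\sqrt n$. Letting first $n$ and then $i$ tend to infinity shows that the left side diverges in probability. *Q.E.D.*
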